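# Characterization of distributions by the varextropy and weighted varextropy of coherent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropies, or the extropies, of the order statistics of one fixed rank determine the parent distribution up to location. In this paper, we study the corresponding problem for varextropy and weighted varextropy. We prove that every distribution with interval support and finite varextropy is determined, up to location, by the varextropies of an explicit sequence of coherent systems, each a series system with at most one spare. For order statistics, a universal finite number of ranks is sufficient, and four ranks are sufficient under regular variation. In contrast with entropy and extropy, no single rank is sufficient. For series systems, we find that the sharp regularity threshold for uniqueness is the exponent $\log(4/3)/\log(3/2)=0.7095\ldots$, and we show that uniqueness fails on an open set of distributions. Consequences for symmetry and for the dispersive order are also given.

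**Keywords:** Varextropy, Weighted varextropy, Characterization, Order statistics, Coherent systems.

## 1. Introduction

Consider a random variable $X$ with density $f$ and distribution function $F$. The extropy of $X$, introduced by Lad et al. (2015), is $J(X)=-\frac12\int f^2(x)dx$. Vaselabadi et al. (2021) proposed the associated measure of dispersion, the varextropy
$$VJ(X)=\frac14Var[f(X)]=\frac14\int f^3(x)dx-J^2(X).\tag{1.1}$$
Its version with a weight function $\phi$ is
$$VJ^w_\phi(X)=\frac14Var[\phi(X)f(X)],\tag{1.2}$$
and we write $VJ^w$ when $\phi(x)=x$; see Chaudhary and Gupta (2024) and Goodarzi and Zamini (2025). The latter authors used weighted varextropy to separate distributions that have the same extropy and varextropy. They also derived formulas for order statistics and coherent systems, and characterized the reciprocal distribution by $VJ^w(X)=0$. Their work leads to a basic question: which collections of varextropies separate all distributions?

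For other measures, the answer is well known. Let $X_{r:n}$ be the $r$th smallest of $n$ independent copies of $X$. Expected order statistics determine $F$ (Hoeffding, 1953), and expected minima are enough (Chan, 1967). For a fixed rank $r$, the entropies of $X_{r:n}$, $n\ge r$, determine $F$ up to location (Baratpour et al., 2007), and so do the extropies (Qiu, 2017). In each case the data are moments of one function, and a completeness theorem applies.

Varextropy is a difference of two quadratic expressions, so this argument is not available, and we know of no general uniqueness theorem for it. The closest result concerns symmetry. Vaselabadi et al. (2021) showed that series and parallel systems have equal varextropies when $F$ is symmetric. The converse of Goodarzi (2022), as reported by Goodarzi and Zamini (2025), assumes that their extropies are equal as well.

Our results are the following.

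1. Series systems with at most one spare determine the distribution, with no smoothness or tail condition beyond finite varextropy (Theorem 2).
2. There is an absolute constant $R$ such that the ranks $1,\ldots,R$ determine the distribution (Theorem 3). Under regular variation, four ranks suffice (Theorem 4).
3. One rank never suffices. For rank one, uniqueness holds exactly above the regularity exponent
$$\gamma_*=\frac{\log(4/3)}{\log(3/2)}=0.7095\ldots$$
and fails on an open set (Theorems 5 and 6). For higher ranks, it fails in every class $C^d$ with $d$ finite (Theorem 7).

Each result also holds for $VJ^w$ of positive random variables, with hypotheses imposed on $\log X$ and with scale in place of location.

We first record some definitions and three classical facts. The Laplace transform is denoted by $\mathcal L$, the rising factorial by $(x)_j=x(x+1)\cdots(x+j-1)$, and $K$ is a constant that may change from line to line.

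**Definition 1.**

1. $\mathcal F$ is the class of random variables whose density is positive almost everywhere on an interval, vanishes outside it, and satisfies $\int f^3<\infty$.
2. The density-quantile function of $X$ (Parzen, 1979) is $h_X(u)=f(F^{-1}(u))$, $0<u<1$.
3. We write $X\cong Y$ if $Y$ has the distribution of $X+c$ for some constant $c$.
4. A set $\mathcal N$ of positive integers is a Müntz set if $\sum_{n\in\mathcal N}1/n=\infty$.

For $X\in\mathcal F$ we have $\int_0^1h_X^2=\int f^3$ and $F^{-1}(u_2)-F^{-1}(u_1)=\int_{u_1}^{u_2}du/h_X(u)$. Hence $X\cong Y$ if and only if $h_X=h_Y$ a.e. Every positive continuous function in $L^2(0,1)$ is the density-quantile function of a member of $\mathcal F$. The restriction to intervals is necessary, because inserting a gap in the support does not change $h_X$.

**Theorem 1.**

(a) *(Blaschke; see Rudin, 1987, Chapter 15.) A function that is analytic and of polynomial growth on $\operatorname{Re}\nu>1$, and vanishes on a Müntz set, is identically zero.*

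(b) *(The theorem on bounded moments; Mikusiński, 1951.) Let $w\ne0$ have an absolutely convergent Laplace transform, and let $t_0$ be the largest number such that $w=0$ a.e. on $(0,t_0)$. Then $\limsup_{s\to+\infty}s^{-1}\log|\mathcal Lw(s)|=-t_0$.*

(c) *(Ritt and Raudenbush, 1939; Cohn, 1965, Chapter 3.) Let $\mathcal M$ be a field of characteristic zero with an automorphism $\sigma$. Every system of polynomial equations over $\mathcal M$ in $y_1,\ldots,y_m$ and their transforms $\sigma^ky_i$, $k\geq1$, has the same solutions in $\mathcal M^m$ as some finite subsystem.*

## 2. Varextropy of coherent systems

Let $T^X$ be the lifetime of a coherent system whose component lifetimes are independent copies of $X$. We first reduce the weighted problem to the unweighted one.

**Proposition 1.** *Let $\phi$ be positive and continuous on an open interval containing $X$ almost surely, and let $\Phi'=1/\phi$. Then $VJ^w_\phi(T^X)=VJ(T^{\Phi(X)})$. In particular, $VJ^w(T^X)=VJ(T^{\log X})$ for $X>0$.*

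**Proof.** Since $\Phi$ is increasing, $T^{\Phi(X)}=\Phi(T^X)$. The density of this variable at $\Phi(x)$ is $\phi(x)f_{T^X}(x)$. ∎

From now on we treat $VJ$, and we write $v=1-u$. The density of $T^X$ is $g(F(x))f(x)$, where $g$ is a polynomial density on $(0,1)$ depending only on the system (Samaniego, 2007). As in Goodarzi and Zamini (2025),
$$4VJ(T^X)=\int_0^1g^3h_X^2\,du-\Big(\int_0^1g^2h_X\,du\Big)^2.\tag{2.1}$$
For $X,Y\in\mathcal F$, put
$$a=h_X+h_Y>0,\qquad b=h_X-h_Y.$$
Then $4[VJ(T^X)-VJ(T^Y)]=D(g)$, where
$$D(g)=\int_0^1g\,du\int_0^1g^3ab\,du-\int_0^1g^2a\,du\int_0^1g^2b\,du.\tag{2.2}$$
The factor $\int g=1$ is included to make $D$ homogeneous of degree four.

For $\operatorname{Re}\nu\ge1$, define
$$A(\nu)=\int_0^1v^{2\nu-2}a\,du,\quad B(\nu)=\int_0^1v^{2\nu-2}b\,du,\quad C(\nu)=\int_0^1v^{3\nu-3}ab\,du.$$
These functions are bounded and continuous, and they are analytic for $\operatorname{Re}\nu>1$. With $\tilde a(t)=e^ta(1-e^{-t})$ and $\tilde b(t)=e^tb(1-e^{-t})$, we have
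$$A(\nu)=\mathcal L\tilde a(2\nu),\qquad B(\nu)=\mathcal L\tilde b(2\nu),\qquad C(\nu)=\mathcal L(\tilde a\tilde b)(3\nu).\tag{2.3}$$

**Definition 2.** For $0\le k\le n$, let $S^X_{n,k}$ be the lifetime of a series system of $n$ components with one active spare that can replace any one of the first $k$ components. Thus $S^X_{n,0}=X_{1:n}$. For $k\ge1$, it is the minimum of $X_{k+1},\ldots,X_n$ and the second smallest of $X_0,X_1,\ldots,X_k$.

**Theorem 2.** *Let $X,Y\in\mathcal F$. Suppose that, for each $k=0,1,2,3$, the equality $VJ(S^X_{n,k})=VJ(S^Y_{n,k})$ holds for all $n$ in some Müntz set. Then $X\cong Y$. In particular, the single sequence $VJ(S^X_{n,\,n\bmod4})$, $n\ge1$, determines the distribution of $X$ up to location.*

**Proof.** *Step 1: a factorization.* The system $S_{n,k}$ has reliability polynomial $v^n+kv^n(1-v)$. Its function $g$ is therefore $g_{n,k}$, where
$$g_{\nu,k}=(k+1)\nu v^{\nu-1}-k(\nu+1)v^\nu .$$
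By Theorem 1(a), $D(g_{\nu,k})=0$ for all $\nu>1$ and $k=0,1,2,3$. This also holds for $k=-1$, because $g_{\nu,-1}=g_{\nu+1,0}$. Since $D(g_{\nu,k})$ is a polynomial of degree at most four in $k$, it vanishes for all real $k$. By homogeneity, $D(pv^{\nu-1}+qv^\nu)=0$ for all real $p,q$. That is,
$$\Big(\frac p\nu+\frac q{\nu+1}\Big)\Big[p^3C(\nu)+3p^2qC(\nu+\tfrac13)+3pq^2C(\nu+\tfrac23)+q^3C(\nu+1)\Big]=\mathcal A\,\mathcal B,\tag{2.4}$$
where $\mathcal A=p^2A(\nu)+2pqA(\nu+\frac12)+q^2A(\nu+1)$, and $\mathcal B$ is formed from $B$ in the same way.

The form $\mathcal A$ is positive definite because $a>0$. Hence $\mathcal B$ vanishes at $(p,q)=(\nu,-\nu-1)$, which gives
$$\nu^2B(\nu)-2\nu(\nu+1)B(\nu+\tfrac12)+(\nu+1)^2B(\nu+1)=0.\tag{2.5}$$
Put $L(\nu)=\nu B(\nu)$. Then $\mathcal B=(\frac p\nu+\frac q{\nu+1})(pL(\nu)+qL(\nu+1))$. Cancelling the linear factor in (2.4) and comparing coefficients, we obtain $C=AL$ and
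$$3A(\nu+\tfrac13)L(\nu+\tfrac13)=A(\nu)L(\nu+1)+2A(\nu+\tfrac12)L(\nu),\tag{2.6}$$
$$3A(\nu+\tfrac23)L(\nu+\tfrac23)=2A(\nu+\tfrac12)L(\nu+1)+A(\nu+1)L(\nu).\tag{2.7}$$

*Step 2: the function $L$ oscillates.* Suppose that $b\ne0$. Extend $\tilde b$ by zero to $t<0$. Then $4\nu^2B(\nu)$ is the Laplace transform at $2\nu$ of the distribution $\tilde b''$. Since $\nu(\nu+1)=(\nu+\frac12)^2-\frac14$, equation (2.5) says that
$$(1-e^{-t})^2\,\tilde b''+2e^{-t}\,\tilde b=0.$$
Thus $\tilde b$ agrees a.e. on $(0,\infty)$ with a nonzero classical solution. The origin is a regular singular point with exponents $\frac12\pm i\omega$, where $\omega=\sqrt7/2$. Therefore
$$\tilde b(t)=K_0\sqrt t\,\sin(\omega\log t+\vartheta_0)+O(t^{3/2}),\qquad t\to0,$$
with $K_0\ne0$. Taking Laplace transforms gives
$$L(\nu)=K_1\nu^{-1/2}\sin(\omega\log\nu+\vartheta_1)+O(|\nu|^{-3/2}),\qquad K_1\ne0,\tag{2.8}$$
as $\nu\to\infty$ in the sector $|\arg\nu|\le\pi/4$.

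Consequently $L$ has real zeros $\nu_m\to\infty$. By (2.8) and Cauchy's estimates, $L'(\nu_m)\ne0$ for large $m$, and uniformly for complex $z$ near zero,
$$\frac{L(\nu_m(1+z))}{\nu_mL'(\nu_m)z}\longrightarrow\frac{\sin(\omega\log(1+z))}{\omega z\sqrt{1+z}}=\exp\Big(-z+\frac{z^2}6+O(z^3)\Big).$$
The coefficient of $z^2$ is $\frac5{24}+\frac14-\frac{\omega^2}6=\frac16$. Put $\delta=1/(6\nu_m)$ and $L_i=L(\nu_m+i/6)$. For integers $|i|\le6$, it follows that
$$L_i=d_m\,i\,\exp\big(\lambda_mi\delta+\mu_mi^2\delta^2+O(\delta^3)\big),\tag{2.9}$$
where $d_m\ne0$, $\lambda_m\to-1$ and $\mu_m\to\frac16$.

*Step 3: contradiction with positivity.* Put $A_i=A(\nu_m+i/6)$. Use (2.6) at $\nu_m$ and at $\nu_m-\frac13$, and (2.7) at $\nu_m-1$. Since $L_0=0$, we get
$$3A_2L_2=A_0L_6,\qquad 2A_1L_{-2}=-A_{-2}L_4,\qquad 3A_{-2}L_{-2}=A_0L_{-6}.$$
Together with (2.9), these give
$$\frac{A_0A_2}{A_1^2}=\frac{12\,L_6L_{-2}^4}{L_2L_4^2L_{-6}^2}=\exp\big(-56\mu_m\delta^2+O(\delta^3)\big)<1$$
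for large $m$. But $A_1^2\le A_0A_2$ by the Cauchy–Schwarz inequality, because $a>0$. Hence $b=0$. ∎

## 3. Varextropy of order statistics

We now restrict the available systems to order statistics.

**Definition 3.** The variables $X$ and $Y$ *agree at rank $r$* if $VJ(X_{r:n})=VJ(Y_{r:n})$ for all $n\ge r$.

For $r=j+1$ and $n=\nu+j$, the function $g$ of $X_{r:n}$ is
$$g_{r:n}=c_j(\nu)u^jv^{\nu-1},\qquad c_j(\nu)=(\nu)_{j+1}/j!.$$
Write $\nabla_\delta G(\nu)=G(\nu)-G(\nu+\delta)$. The operator $\nabla_{1/2}$ inserts a factor $u$ in the integrals defining $A$ and $B$, and $\nabla_{1/3}$ does the same for $C$. By (2.2) and Theorem 1(a), $X$ and $Y$ agree at rank $j+1$ if and only if
$$\nabla_{1/3}^{3j}C(\nu)=c_j(\nu)\,\nabla_{1/2}^{2j}A(\nu)\,\nabla_{1/2}^{2j}B(\nu),\qquad\operatorname{Re}\nu\ge1.\tag{3.1}$$
By the same argument, equality on a Müntz set of sample sizes is enough for agreement.

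We begin with an inversion formula.

**Proposition 2.** *Let $X\in\mathcal F$. For almost every $u\in(0,1)$, with $n=\lceil r/u\rceil$,*
$$\lim_{r\to\infty}\frac{VJ(X_{r:n})}{n}=\frac{2\sqrt3-3}{48\pi}\,\frac{h_X^2(u)}{u(1-u)}.\tag{3.2}$$

**Proof.** Let $u$ be a Lebesgue point of both $h_X$ and $h_X^2$. Put $G_r(z)=n^{-1/2}g_{r:n}(u+z/\sqrt n)$, where $g_{r:n}=0$ outside $(0,1)$. By Stirling's formula, $G_r$ converges pointwise to the centered normal density $\varphi$ with variance $u(1-u)$.

The mode $p=(r-1)/(n-1)$ satisfies $p-u=O(1/n)$. Pinsker's inequality gives $g_{r:n}(w)\le g_{r:n}(p)e^{-2(n-1)(w-p)^2}$. Hence $G_r(z)\le Ke^{-z^2}$ for large $r$. By this bound and the Lebesgue point property,
$$\frac1n\int g_{r:n}^3h_X^2\to h_X^2(u)\int\varphi^3,\qquad\frac1{\sqrt n}\int g_{r:n}^2h_X\to h_X(u)\int\varphi^2 .$$
Since $\int\varphi^3=[2\sqrt3\,\pi u(1-u)]^{-1}$ and $(\int\varphi^2)^2=[4\pi u(1-u)]^{-1}$, the result follows from (2.1). ∎

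Formula (3.2) uses infinitely many ranks. The next theorem shows that finitely many suffice, and that they can be chosen independently of the distribution. The idea is analogous to the use of Hilbert's basis theorem by Belkin and Sinha (2010) for finite-dimensional families.

**Theorem 3.** *Every infinite set $\mathcal R$ of positive integers contains a finite set $\mathcal R_0$ such that any $X,Y\in\mathcal F$ agreeing at all ranks in $\mathcal R_0$ satisfy $X\cong Y$. In particular, there is an absolute constant $R$ such that*
$$VJ(X_{r:n}),\qquad 1\le r\le R,\quad n\ge r,$$
*determine the distribution of every $X\in\mathcal F$ up to location.*

**Proof.** Let $\mathcal M$ be the field of functions meromorphic on some right half-plane, two functions being identified if they coincide on a smaller such half-plane. The shift $\sigma G(\nu)=G(\nu+\frac16)$ is an automorphism of $\mathcal M$. We have $\nabla_{1/3}=1-\sigma^2$ and $\nabla_{1/2}=1-\sigma^3$.

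Thus the equations (3.1), for $j+1\in\mathcal R$, form a system of the kind in Theorem 1(c) in the unknowns $A,B,C$. Its coefficients do not depend on $X$ or $Y$. Let $\mathcal R_0$ index a finite subsystem with the same solutions.

If $X$ and $Y$ agree at all ranks in $\mathcal R_0$, their triple $(A,B,C)$ solves the whole system. By analytic continuation, they agree at all ranks in $\mathcal R$. Letting $r\to\infty$ in $\mathcal R$ in (3.2) gives $h_X=h_Y$ a.e. ∎

This proof does not give the value of $R$. To obtain an explicit number, we need the following fact.

**Proposition 3.** *Let $X,Y\in\mathcal F$ agree at rank one, and suppose that $b\ne0$. Then $b$ does not vanish a.e. on any interval $(0,\delta)$, and $\limsup_{\nu\to+\infty}\nu^{-1}\log|B(\nu)|=0$.*

**Proof.** Since $a>0$, we have $\nu^{-1}\log A(\nu)\to0$. For the same reason, the number $t_0$ of Theorem 1(b) is the same for $\tilde b$ and $\tilde a\tilde b$. At rank one, (3.1) reads $C=\nu AB$. By (2.3) and Theorem 1(b), $-3t_0=-2t_0$. So $t_0=0$, and both claims follow. ∎

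The hypothesis of the next theorem is the usual von Mises type condition on the lower tail. It holds for the normal, logistic, gamma, Weibull, beta, lognormal and Pareto families, and for the logarithms of the positive variables among them.

**Theorem 4.** *Let $X,Y\in\mathcal F$, and suppose that $h_X$ and $h_Y$ are regularly varying at $0$. If $X$ and $Y$ agree at ranks $1,2,3,4$, then $X\cong Y$.*

**Proof.** Suppose that $b\ne0$.

*Step 1: rescaling.* The sum $a$ is regularly varying at $0$. Write its index as $x-1$; then $x\ge\frac12$, because $a\in L^2$. Put
$$A_N(\zeta)=A(N\zeta)/A(N),\qquad B_N(\zeta)=B(N\zeta),\qquad\varepsilon=1/N.$$
By Karamata's Abelian theorem (Bingham et al., 1987, Section 1.7), $A_N(\zeta)\to\zeta^{-x}$ for $\zeta>0$ as $N\to\infty$. Since $|A(\nu)|\le A(\operatorname{Re}\nu)$, Vitali's theorem makes this convergence locally uniform on $\operatorname{Re}\zeta>0$.

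Let $\partial_\delta=-\nabla_\delta/\delta$. Substituting $C=\nu AB$ in (3.1) gives
$$\frac{\partial_{\varepsilon/3}^{3j}(\zeta A_NB_N)}{(-27)^j}=\frac{\varepsilon^{j+1}c_j(N\zeta)}{16^j}\;\partial_{\varepsilon/2}^{2j}A_N\;\partial_{\varepsilon/2}^{2j}B_N,\qquad j=1,2,3.\tag{3.3}$$

*Step 2: an estimate for $B_N$.* Put $P(N)=\sum_{i=0}^2|B_N^{(i)}(1)|$. We claim that there is $c>0$ such that, for all large $N$,
$$\sup_{|\zeta-1|\le1/4}|B_N(\zeta)|\le K\big(P(N)+e^{-cN}\big).\tag{3.4}$$

The quotient $\partial_\delta^kG(\zeta)$ is an average of $G^{(k)}$ over $[\zeta,\zeta+k\delta]$. On $|\zeta-1|\le\frac34$, the functions $A_N$ and $1/A_N$ and the first four derivatives of $A_N$ are bounded uniformly for large $N$. So (3.3) with $j=1$ implies, for $|\zeta-1|\le\frac12$,
$$|B_N'''(\zeta)|\le K\sum_{i=0}^2|B_N^{(i)}(\zeta)|+K\varepsilon\max_{[\zeta,\zeta+\varepsilon]}\sum_{i=0}^4|B_N^{(i)}|.$$
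Let $M(\rho)=\max_{|\zeta-1|\le\rho}\sum_{i=0}^3|B_N^{(i)}(\zeta)|$. Apply Cauchy's estimate to $B_N^{(4)}$, and then Gronwall's inequality along radii from $1$. For $\Lambda\ge2$ and $\rho+\Lambda\varepsilon\le\frac12$, this yields
$$M(\rho)\le KP(N)+K\Big(\varepsilon+\frac1{\Lambda-1}\Big)M(\rho+\Lambda\varepsilon),$$
with $K$ independent of $\Lambda$, $\rho$ and $N$. Fix $\Lambda$ so that the last coefficient is at most $\frac12$ for large $N$. Iteration gives
$$M(\tfrac14)\le2KP(N)+2^{-\lfloor N/(4\Lambda)\rfloor}M(\tfrac12).$$
Since $B$ is bounded, so is $M(\frac12)$, and (3.4) follows.

*Step 3: a nonzero limit.* The bound $|B(\nu)|\le\|b\|_2(4\operatorname{Re}\nu-3)^{-1/2}$ gives $P(N)=O(N^{-1/2})$. By Proposition 3, there are arbitrarily large $N'$ with $P(N')\ge e^{-cN'/2}$. For each of them, let $N$ maximize $N^{1/4}P(N)$ over $[N',\infty)$. Then, for large $N'$,
$$P(N)\ge e^{-cN},\qquad P(N\zeta_0)\le\zeta_0^{-1/4}P(N)\quad(\zeta_0\ge1).$$
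Applying (3.4) at $N\zeta_0$, we obtain
$$|B_N(\zeta)|/P(N)\le K\zeta_0^{-1/4}\qquad\text{for }\zeta_0\ge1,\ |\zeta-\zeta_0|\le\zeta_0/4 .$$
By Montel's theorem, a subsequence of $B_N/P(N)$ converges on a neighbourhood of $[1,\infty)$ to an analytic function $G=O(\zeta^{-1/4})$. It is nonzero, because $\sum_{i\le2}|G^{(i)}(1)|=1$. Passing to the limit in (3.3) gives the Euler equations
$$\frac{(\zeta^{1-x}G)^{(3j)}}{(-27)^j}=\frac{\zeta^{j+1}}{16^jj!}\,(\zeta^{-x})^{(2j)}\,G^{(2j)},\qquad j=1,2,3.\tag{3.5}$$

*Step 4: the Euler equations are incompatible.* The common solutions of (3.5) on $[1,\infty)$ that are $O(\zeta^{-1/4})$ form a nonzero finite-dimensional complex space. This space is invariant under $G(\zeta)\mapsto G(\lambda\zeta)$ for $\lambda\ge1$, and hence under $\zeta\,d/d\zeta$. It therefore contains an eigenfunction $\zeta^{-y}$ with $\operatorname{Re}y\ge\frac14$. With $z=x+y-1$, substitution gives
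$$\frac{(z)_{3j}}{27^j}=\frac{(x)_{2j}(y)_{2j}}{16^jj!}\ne0,\qquad j=0,1,2,3.$$
Dividing consecutive equations, we find for $j=0,1,2$ that
$$(j+1)\big(j+\tfrac z3\big)\big(j+\tfrac{z+1}3\big)\big(j+\tfrac{z+2}3\big)=\big(j+\tfrac x2\big)\big(j+\tfrac{x+1}2\big)\big(j+\tfrac y2\big)\big(j+\tfrac{y+1}2\big).$$
Both sides are monic quartics in $j$ with the same cubic coefficient $x+y+1$. Since they agree at three points, they are identical.

The zeros on the right form two pairs, each with difference $\frac12$. One pair must then consist of two of the numbers $-\frac z3,-\frac{z+1}3,-\frac{z+2}3$. This is impossible, so $b=0$. ∎

## 4. Order statistics of a single rank

In this section, we show that the analogue of Qiu's theorem is false for every rank. We construct the counterexamples through their Laplace transforms, using a standard contour argument.

**Proposition 4.** *Let $\kappa>1$ and $\rho_0>2$. Suppose that $\beta$ is analytic near the set $\{\operatorname{Re}s\ge-1\}\cup\{|s|\ge\rho_0,\ |\arg s|\le3\pi/4\}$, is $O(|s|^{-\kappa})$ there, and is real for $s>0$. Then $\beta=\mathcal Lw$ for a real $w\in C^\infty(0,\infty)$ satisfying $|w(t)|\le Ke^{-t}$ and $w^{(i)}(t)=O(t^{\kappa-1-i})$ as $t\to0$, for every $i\ge0$.*

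**Proof.** The inversion integral $w(t)=\frac1{2\pi i}\int e^{st}\beta(s)ds$ over $\operatorname{Re}s=-1$ converges absolutely. This gives $\beta=\mathcal Lw$ and the first bound. For $t>0$ and $\rho\ge\rho_0$, move the contour to the rays $\arg s=\pm3\pi/4$, $|s|\ge\rho$, joined by the arc $|s|=\rho$, $|\arg s|\le3\pi/4$. We may then differentiate under the integral. The choice $\rho=1/t$ gives the remaining bounds. ∎

**Definition 4.** For $0<\gamma\le1$, let $\mathcal F_\gamma$ consist of those $X\in\mathcal F$ with a finite left endpoint $l$ for which $f$ has bounded variation near $l$, $f(l+)>0$, and $f(x)=f(l+)+O((x-l)^\gamma)$ as $x\downarrow l$.

**Theorem 5.** *The sequence $VJ(X_{1:n})$, $n\ge1$, determines the distribution up to location within $\mathcal F_\gamma$ if and only if $\gamma>\gamma_*$.*

**Proof.** *Sufficiency.* Let $X,Y\in\mathcal F_\gamma$ agree at rank one. Then $\tilde a$ has bounded variation near $0$, $\tilde a(0+)>0$, and $\tilde b(t)=\tilde b(0+)+O(t^\gamma)$. By (2.3), the identity $C=\nu AB$ is the Laplace transform of
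$$2\int_0^{2x/3}\tilde a(t)\tilde b(t)\,dt=\int_0^x\tilde a(t)\tilde b(x-t)\,dt.\tag{4.1}$$
Dividing by $x$ and letting $x\to0$ gives $\frac43\tilde a(0+)\tilde b(0+)=\tilde a(0+)\tilde b(0+)$. Hence $\tilde b(0+)=0$, and
$$M(x):=\operatorname*{ess\,sup}_{(0,x)}|\tilde b|=O(x^\gamma).$$
Differentiating (4.1), we have for almost all small $x$
$$\tfrac43(\tilde a\tilde b)(2x/3)=\tilde a(0+)\tilde b(x)+\int_{(0,x]}\tilde b(x-t)\,d\tilde a(t).$$
The variation of $\tilde a$ on $(0,x]$ tends to zero with $x$. So, for any $\lambda>\frac43$, we have $M(x)\le\lambda M(2x/3)$ for all small $x$.

If $\gamma>\gamma_*$, we can take $\lambda<(3/2)^\gamma$. Then $M(x)\le K\lambda^k(2/3)^{k\gamma}\to0$ as $k\to\infty$. Thus $b$ vanishes near $0$, and Proposition 3 gives $b=0$.

*Necessity.* Let $\theta=\frac23$ and $Z=\sum_{k\ge1}\theta^k\xi_kE_k$. Here the $\xi_k$ are Bernoulli with mean $\frac12$, the $E_k$ are standard exponential, and all are independent. Then
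$$m(s)=Ee^{-sZ}=\prod_{k\ge1}\frac{1+\theta^ks/2}{1+\theta^ks},\qquad m(3s)=\frac{s+1}{2s+1}\,m(2s).\tag{4.2}$$
The function $m$ is analytic outside $(-\infty,-\frac32]$. For $|\arg s|\le3\pi/4$, the factors with $\theta^k|s|\ge1$ equal $\frac12(1+O(1/(\theta^k|s|)))$, and the others equal $1+O(\theta^k|s|)$. Therefore
$$m(s)=O(|s|^{-\kappa}),\qquad\kappa=\frac{\log2}{\log(3/2)}=1+\gamma_* .$$

Let $\psi$ be the density of $1-e^{-Z}$. By Proposition 4, it exists, is bounded and smooth on $(0,1)$, and satisfies $\psi(u)=O(u^{\gamma_*})$ and $\psi'(u)=O(u^{\gamma_*-1})$ as $u\to0$. For small $\varepsilon>0$, the functions
$$h_X=1+\varepsilon\psi,\qquad h_Y=1-\varepsilon\psi\tag{4.3}$$
therefore define $X\not\cong Y$, both in $\mathcal F_\gamma$ for every $\gamma\le\gamma_*$. Since $\int_0^1v^s\psi\,du=m(s)$, (4.2) gives
$$C(\nu)=4\varepsilon\, m(3\nu-3)=\frac{4\varepsilon\nu}{2\nu-1}\,m(2\nu-2)=\nu A(\nu)B(\nu).$$
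So $X$ and $Y$ agree at rank one. ∎

The pair (4.3) is not an isolated example. Let $W$ be the space of absolutely continuous functions on $[0,1]$, with norm $\|\eta\|=|\eta(0)|+\int_0^1|\eta'|$. Covariances of functions are taken under the uniform distribution on $(0,1)$. The following proof uses the device of Crandall and Rabinowitz (1971) for bifurcation from a simple eigenvalue.

**Theorem 6.** *On a neighbourhood of $0$ in $W$ there is a smooth real function*
$$\tau(\eta)=-\frac{2\,Cov(\eta,\psi)}{Var(\psi)}+O(\|\eta\|^2)$$
*with the following property. If $h_X=c(1+\eta)$, with $c>0$ and $\tau(\eta)\ne0$, then some $Y\in\mathcal F$ with $Y\not\cong X$ agrees with $X$ at rank one. Thus, near the uniform distribution, uniqueness fails everywhere outside a hypersurface.*

**Proof.** Regard members of $W$ as functions of $t\ge0$ through $u=1-e^{-t}$. This preserves the norm. With convolutions and derivatives taken in $t$, define for arbitrary $a,b\in W$
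$$\mathcal T(a,b)(t)=a(t)b(t)-\tfrac34e^{-t/2}\big[a*b+(a*b)'\big](3t/2).$$
The function $(a*b)'=a(0)b+a'*b$ is bounded, and $(a*b)''=a(0)b'+b(0)a'+a'*b'$ is integrable. Hence $\mathcal T$ is a bounded bilinear map from $W\times W$ to $W$. Taking Laplace transforms gives
$$\int_0^1v^{3\nu-3}\,\mathcal T(a,b)\,du=C(\nu)-\nu A(\nu)B(\nu).\tag{4.4}$$
In particular, $\int_0^1\mathcal T(a,b)\,du=Cov(a,b)$.

Consider the linear operator
$$\mathcal T_1b=\mathcal T(1,b)=b(t)-\tfrac34e^{-t/2}\Big[b(3t/2)+\int_0^{3t/2}b\Big].$$
Write $\mathcal T_1=I-U_0-U_1$, where $U_0b(t)=\frac98\int_0^te^{-s/2}b'(3s/2)ds$. Then $\|U_0\|\le\frac34$. The derivative of $U_1b$ is $e^{-t/2}$ times a linear combination of $b(3t/2)$ and $\int_0^{3t/2}b$. So $U_1$ is compact, by Helly's selection theorem and dominated convergence. Thus $\mathcal T_1$ is a Fredholm operator of index zero.

Its range lies in $W_0=\{b\in W:\int_0^1b\,du=0\}$. If $\mathcal T_1b=0$, then (4.2) and (4.4) show that $\int_0^1v^sb\,du/m(s)$ is invariant under $s\mapsto2s/3$ for $s\ge0$. It is continuous at $0$, hence constant, and so $b$ is a multiple of $\psi$.

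Since the index is zero, it follows that $\psi\in W$, that $\psi$ spans the kernel, and that the range is $W_0$. As $\int_0^1\psi\,du=1$, the restriction $\mathcal T_1:W_0\to W_0$ is an isomorphism.

For $\eta\in W$ and $\chi\in\psi+W_0$ near $\psi$, put
$$\tau=-\frac{2\,Cov(\eta,\chi)}{Var(\chi)},\qquad\Psi(\eta,\chi)=\mathcal T(2+2\eta+\tau\chi,\ \chi).$$
Here $Var(\psi)>0$, because $\psi(0+)=0$. The choice of $\tau$ makes $\Psi$ take values in $W_0$, and $\Psi(0,\chi)=2\mathcal T_1\chi$. The implicit function theorem gives a smooth solution $\chi=\psi+O(\|\eta\|)$ of $\Psi=0$.

Take $h_Y=c(1+\eta+\tau\chi)$, which is positive for small $\eta$. Then $\mathcal T(h_X+h_Y,h_X-h_Y)=0$, so $X$ and $Y$ agree at rank one by (4.4). Finally, $h_X\ne h_Y$ when $\tau\ne0$. ∎

**Example 4.1.** Let $X$ be uniform on $(1,1+\varepsilon)$. Then $h_{\log X}(u)=(1+\varepsilon u)/\varepsilon$. We have $Cov(u,\psi)=\frac12-m(1)>0$, because
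$$m(1)<\frac45\cdot\frac{11}{13}\cdot\frac{31}{35}\cdot\frac{89}{97}\cdot\frac{259}{275}\cdot\frac{761}{793}<0.498.$$
By Proposition 1 and Theorem 6, for every small $\varepsilon>0$ there is a positive $Y$, not distributed as a multiple of $X$, such that $VJ^w(X_{1:n})=VJ^w(Y_{1:n})$ for all $n$.

For higher ranks, there is no finite smoothness threshold.

**Theorem 7.** *For all integers $r\ge2$ and $d\ge1$, there exist $X\not\cong Y$ with bounded, positive densities in $C^d[0,\infty)$ that agree at rank $r$.*

**Proof.** Put $j=r-1$. We perturb a Pareto distribution, taking
$$h_X=v^2(1+\varepsilon\eta),\qquad h_Y=v^2(1-\varepsilon\eta),$$
with a bounded $\eta\neq0$ to be found. Let $\beta(s)=\int_0^1u^{2j}v^s\eta\,du$. With $s=2\nu$, equation (3.1) becomes
$$\beta(s)=Q(s)\,(\nabla_1^j\beta)\big(\tfrac32s+1\big),\qquad Q(s)=\frac{j!\,(s+1)_{2j+1}}{(2j)!\,(s/2)_{j+1}}.\tag{4.5}$$
At infinity, $Q(s)\sim Q_0s^j$ for a constant $Q_0>0$.

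*Step 1: solutions near infinity.* By Hadamard's factorization theorem, the equation
$$Q_0\,(z)_j\,(2/3)^{z+j}=1\tag{4.6}$$
has infinitely many roots. Taking moduli shows that their real parts tend to $+\infty$, and only finitely many roots are real. Fix a nonreal root $z$ with $\kappa=\operatorname{Re}z>2j+d+1$.

Let $\rho=4(j+1)$, and let $H$ be the Banach space of bounded analytic functions on $|s|>\rho$. The function $s^{-z}G(s)$ solves (4.5) on $\{|s|>\rho,\ |\arg s|<\pi\}$ if $G=UG$, where
$$UG(s)=Q(s)\sum_{k=0}^j(-1)^k\binom jk\Big(\frac32+\frac{1+k}s\Big)^{-z}G\big(\tfrac32s+1+k\big).$$
For $G\in H$, the function $UG$ is meromorphic at infinity. Along the positive axis it tends to $Q_0(z)_j(2/3)^{z+j}G(\infty)=G(\infty)$. Hence $UG\in H$ and $UG(\infty)=G(\infty)$.

Since $|\frac32s+1+k|\ge\frac54|s|$, the maximum principle gives $\|UG\|\le K\sup_{|s|\ge5\rho/4}|G(s)|$. So $U$ is compact, by Montel's theorem. The operator $I-U$ is not onto, because every function in its range vanishes at infinity. By the Fredholm alternative, $G=UG$ for some $G\ne0$.

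Put $\beta_1(s)=s^{-z}G(s)$. As $z$ is not real, $\beta_1(s)$ and $\overline{\beta_1(\bar s)}$ are linearly independent solutions of (4.5). They yield a two-dimensional real space of solutions that are real for $s>\rho$ and are $O(|s|^{-\kappa})$.

*Step 2: continuation to the left.* The map $s\mapsto\frac32s+1$ multiplies $s+2$ by $\frac32$. The only pole of $Q$ in $\operatorname{Re}s>-2$ is a simple pole at $0$. Repeated use of (4.5) therefore continues each solution analytically to $\operatorname{Re}s>0$.

In our two-dimensional space, choose $\beta\ne0$ with $(\nabla_1^j\beta)(1)=0$. This cancels the pole at $0$, so (4.5) continues $\beta$ analytically to $\operatorname{Re}s>-2$.

By Proposition 4, $\beta=\mathcal Lw$. Define
$$\eta(1-e^{-t})=\frac{e^tw(t)}{(1-e^{-t})^{2j}}.$$
Then $\eta\ne0$ is bounded and smooth on $(0,1)$, and its derivatives of order at most $d$ tend to zero at $0$. Also $\beta(s)=\int_0^1u^{2j}v^s\eta\,du$, as required.

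For small $\varepsilon$, the functions $h_X$ and $h_Y$ are positive and of class $C^d$ on $[0,1)$, and are comparable to $v^2$. Solving $F'=h(F)$, $F(0)=0$, for each of them gives the two distributions. ∎

## 5. Applications

We first remove the assumption on extropy from the characterization of symmetry.

**Corollary 1.** *Let $R$ be the constant of Theorem 3. A random variable $X\in\mathcal F$ is symmetric about some point if and only if*
$$VJ(X_{r:n})=VJ(X_{n-r+1:n}),\qquad1\le r\le R,\quad n\ge r.$$
*If $h_X$ and $h_{-X}$ are regularly varying at $0$, then $R$ can be replaced by $4$. If $X,-X\in\mathcal F_\gamma$ with $\gamma>\gamma_*$, then it can be replaced by $1$, so that series and parallel systems suffice.*

**Proof.** The condition says that $X$ and $-X$ agree at the stated ranks, and symmetry means $X\cong-X$. Apply Theorems 3, 4 and 5. ∎

**Remark 1.** By Proposition 1, if $\log X\in\mathcal F$, the same equalities for $VJ^w$ hold if and only if $X$ has the distribution of $c/X$ for some $c>0$.

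**Corollary 2.** *Let $X\in\mathcal F_\gamma$ with $\gamma>\gamma_*$. Then $VJ(X_{1:n})=n^2VJ(X)$ for all $n$ if and only if $X$ has a shifted exponential distribution.*

**Proof.** For the exponential distribution with rate $\lambda$, we have $VJ(X_{1:n})=n^2\lambda^2/48$. Conversely, suppose that the equalities hold. If $VJ(X)=0$, then $X$ is uniform and $VJ(X_{1:2})>0$, a contradiction. So $VJ(X)=\lambda^2/48$ for some $\lambda>0$, and Theorem 5 applies. ∎

Recall that $X\le_{disp}Y$ means $h_X\ge h_Y$ a.e. Goodarzi and Zamini (2025) observed that this order does not imply $VJ(X)\ge VJ(Y)$. An implication in the opposite direction does hold.

**Corollary 3.** *Let $X,Y\in\mathcal F$. If, for infinitely many $r$, we have $VJ(X_{r:n})\ge VJ(Y_{r:n})$ for all $n\ge r$, then $X\le_{disp}Y$.*

**Proof.** Pass to the limit along these ranks in (3.2). ∎

## 6. Conclusion

We showed that varextropy alone identifies every distribution in $\mathcal F$ up to location, and that weighted varextropy does so up to scale when $\log X\in\mathcal F$. It is enough to use series systems with at most one spare, or a universal finite number of ranks. A single rank is never enough, which distinguishes varextropy from entropy and extropy. For series systems, the boundary between uniqueness and non-uniqueness is the exponent $\gamma_*$.

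The least value of $R$ in Theorem 3 remains open. Our results give $2\le R<\infty$ in general, and show that the least value lies between $2$ and $4$ under regular variation. We also do not know whether the endpoint regularity can be dropped from Corollary 2 or from the last assertion of Corollary 1.

## References

Baratpour, S., Ahmadi, J. and Arghami, N. R. (2007). Some characterizations based on entropy of order statistics and record values. *Comm. Statist. Theory Methods* 36, 47–57.

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *Proc. 51st IEEE Symposium on Foundations of Computer Science*, 103–112.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Chan, L. K. (1967). On a characterization of distributions by expected values of extreme order statistics. *Amer. Math. Monthly* 74, 950–951.

Chaudhary, S. K. and Gupta, N. (2024). Extropy and varextropy estimators with applications. arXiv:2401.13065.

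Cohn, R. M. (1965). *Difference Algebra*. Interscience.

Crandall, M. G. and Rabinowitz, P. H. (1971). Bifurcation from simple eigenvalues. *J. Funct. Anal.* 8, 321–340.

Goodarzi, F. (2022). As cited in Goodarzi and Zamini (2025), Section 1.

Goodarzi, F. and Zamini, R. (2025). Some results about varextropy and weighted varextropy functions. arXiv:2506.22996.

Hoeffding, W. (1953). On the distribution of the expected values of the order statistics. *Ann. Math. Statist.* 24, 93–100.

Lad, F., Sanfilippo, G. and Agrò, G. (2015). Extropy: complementary dual of entropy. *Statist. Sci.* 30, 40–58.

Mikusiński, J. (1951). Remarks on the moment problem and a theorem of Picone. *Colloq. Math.* 2, 138–141.

Parzen, E. (1979). Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.* 74, 105–121.

Qiu, G. (2017). The extropy of order statistics and record values. *Statist. Probab. Lett.* 120, 52–60.

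Ritt, J. F. and Raudenbush, H. W. (1939). Ideal theory and algebraic difference equations. *Trans. Amer. Math. Soc.* 46, 445–452.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Samaniego, F. J. (2007). *System Signatures and Their Applications in Engineering Reliability*. Springer.

Vaselabadi, N. M., Tahmasebi, S., Kazemi, M. R. and Buono, F. (2021). Results on varextropy measure of random variables. *Entropy* 23, 356.
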